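# On the Amount of Sampled Curvature Needed in Semi-Stochastic Lipschitz Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies methods that combine a few exact gradients with sampled curvature information, supplied as gradient differences of randomly drawn loss terms. The losses are convex and $G$-Lipschitz on a ball of radius $R$ in $\mathbb R^n$; no smoothness or strong convexity is assumed. For $N\ge n$ curvature samples and $1\le T\le n/24$ exact gradients, we show that the minimax expected error is
$$\frac{GR}{\sqrt n}\Big(\frac nN\Big)^{1-2^{-T}},$$
up to factors polylogarithmic in $N$. Thus about $\log\log N$ exact gradients improve the stochastic gradient rate $GR/\sqrt N$ to $\tilde O(GR\sqrt n/N)$. It follows that an average of $m$ such losses can be minimized to expected accuracy $\epsilon$ with $\tilde O(m+\sqrt n\,GR/\epsilon)$ component subgradients. When $\mathrm{polylog}(m)\le n\le m$, this gives the best worst-case accuracy, up to logarithms, that a method evaluating individual terms can reach in polylogarithmically many passes over the data.

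## 1 Introduction

Subsampled Newton and quasi-Newton methods pair an accurate but expensive gradient with curvature information taken from a few data points. Byrd, Chin, Neveitt and Nocedal [6] proposed two such *semi-stochastic* methods and found that a few percent of the data sufficed for the Hessian. Their theorems establish convergence but do not say how large the sample should be. Later analyses, such as [1, 3, 8], answer in terms of condition numbers, Hessian variances or smoothness constants, and give no guarantee when these quantities are unbounded. We ask what sampled curvature is worth when nothing at all is assumed about conditioning.

Consider the problem
$$\min_{w\in W}\ J(w)=\mathbb E\,\ell(w;\xi).\tag{1.1}$$
Throughout, $W\subset\mathbb R^n$ is a compact convex set with nonempty interior that contains the origin and lies in the ball $\|w\|\le R$. Each loss $\ell(\cdot;\xi)$ is convex. The symbol $\nabla\ell(w;\xi)$ denotes a fixed measurable choice of subgradient, and we assume $\|\nabla\ell(w;\xi)\|\le G$ on $W$. We set $\nabla J=\mathbb E\nabla\ell$. Logistic, hinge and absolute losses with bounded features are included.

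A method may request two kinds of information, in any adaptive order.

- An *exact evaluation* at $w\in W$ returns $J(w)$ and $\nabla J(w)$.
- A *curvature query* at $w,z\in W$ draws a new $\xi$ and returns
$$y=\nabla\ell(w;\xi)-\nabla\ell(z;\xi).\tag{1.2}$$

The vector (1.2) is the one used in quasi-Newton updating. For a twice continuously differentiable loss it equals the sampled Hessian, averaged over the segment from $z$ to $w$, times $w-z$. Unlike a pointwise Hessian-vector product, it remains informative when the curvature is concentrated in kinks.

Let $\mathcal E(n,N,T)$ be the smallest worst-case value of $\mathbb E J(\hat w)-\min_W J$ over randomized methods that return $\hat w\in W$ after at most $T$ exact evaluations and $N$ curvature queries, when $W$ is the ball of radius $R$.

**Theorem 1.1** *Let $N\ge n$, $T\ge1$, $\lambda=\log_2(4N)$ and*
$$\rho_T=\frac{GR}{\sqrt n}\Big(\frac nN\Big)^{1-2^{-T}}.$$

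*(a) We have $\mathcal E(n,N,T)\le C\lambda\log\lambda\cdot\rho_T$, and the same bound is attainable on every admissible $W$.*

*(b) If $T\le n/24$, then $\mathcal E(n,N,T)\ge c\lambda^{-8}\rho_T$.*

*(c) If $\log_2\lambda\le T\le n/24$, then*
$$\frac{GR\sqrt n}{68N}\ \le\ \mathcal E(n,N,T)\ \le\ C\lambda\log\lambda\,\frac{GR\sqrt n}{N}.$$

With $G=R=1$, the first three exact gradients give the rates $N^{-1/2}$, $n^{1/4}N^{-3/4}$ and $n^{3/8}N^{-7/8}$. After $\log\log N$ of them the rate is $\sqrt n/N$, and it stays there until $T$ is of order $n$. Some restriction of this kind on $T$ is necessary, since the center of gravity method reaches accuracy $\epsilon$ with $O(n\log(GR/\epsilon))$ exact evaluations and no samples [16].

The theorem also gives a sample size rule for the setting of [6]. Suppose the gradient is computed from $m\ge n$ data points, and the target accuracy is $GR/\sqrt m$, the order of the sampling error. Then $\tilde O(\sqrt{nm})$ curvature samples suffice, however ill-conditioned the problem is.

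The closest earlier result is that of Mahdavi and Jin [15]. For losses with $L$-Lipschitz gradients, they obtained error $\tilde O(LR^2/N)$ from $O(\log N)$ exact gradients. Variance reduction [12] and its sample-efficient refinements [11] also rest on smoothness. Randomized smoothing [7] gives $L$ of order $G^2\sqrt n/\epsilon$, for which this bound is no better than that of stochastic gradient descent.

For nonsmooth finite sums with $m$ terms, the standard subgradient counts are $(GR/\epsilon)^2$ and $mn\log(GR/\epsilon)$. Access to the proximal operator of each term gives $\tilde O(m+\sqrt m\,GR/\epsilon)$ [2, 22, 23], and Woodworth and Srebro [23] proved matching lower bounds in sufficiently high dimension. Unless $n$ is polylogarithmic in $m$, these methods guarantee only about $GR/\sqrt m$ after $\tilde O(m)$ oracle calls. We obtain $GR\sqrt n/m$ using subgradients alone.

Our inner iterations come from online learning. Deriving fast rates from a regret bound that controls itself is a known technique [13, 21]. Regret bounds of order $\sqrt n$, close in form to Lemma 2.3, were recently obtained for online inverse optimization and small-loss problems [9, 19, 20], and we claim no novelty for that order. Our short proof uses Gaussian-weighted centroids, as in [5], and log-concave density updates, as in [17]. The new elements are Lemma 2.2, which lets exact gradients exploit such bounds for arbitrary convex losses, and the matching lower bounds.

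Section 2 presents the method and Section 3 a cheaper quasi-Newton variant. Section 4 contains the lower bounds, and Section 5 some open questions.

*Notation.* We write $\|\cdot\|$ for the Euclidean norm, $w^*$ for a fixed minimizer of (1.1), and $J^*=J(w^*)$. The letters $c,C$ denote positive absolute constants, and $\tilde O$ hides logarithmic factors.

## 2 The Semi-Stochastic Centroid Method

Suppose $\nabla J(z)$ is known at an anchor point $z$. A curvature query at $x,z$ gives the unbiased estimate $\nabla J(z)+y$ of $\nabla J(x)$. For smooth losses its variance is small when $x$ and $z$ are near the solution. For nonsmooth losses $\|y\|$ can be of order $G$ however close the points are.

Two changes overcome this. First, we deliberately overweight the sampled curvature, using
$$g=\nabla J(z)+(1+3\eta)\,y,\qquad 0<\eta\le\tfrac13.\tag{2.1}$$
Note that $\|g\|\le5G$. Second, we use an inner iteration whose error depends on $|g^T(x-w^*)|$ rather than on $\|g\|$. The extra weight in (2.1) pays for this term.

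Given inner iterates $x_t$ and vectors $g_t$, define
$$r_t(u)=g_t^T(x_t-u),\qquad h_t(u)=r_t(u)-\eta\,|r_t(u)|.$$
Let $\pi_t$ be the probability density on $W$ given by
$$\pi_t(u)\ \propto\ \exp\Big(-\frac{n\|u\|^2}{2R^2}+\beta\sum_{j<t}h_j(u)\Big),\qquad \beta=\frac{\eta\sqrt n}{240\,GR}.\tag{2.2}$$
It is log-concave because each $h_j$ is concave. Denote its mean by $\bar u_t$ and its covariance by $\Sigma_t$. The iterate $x_t$ may be $\bar u_t$, or any point of $W$ with
$$\|\Sigma_t^{-1/2}(x_t-\bar u_t)\|\le\eta/16.\tag{2.3}$$

**Algorithm S-Centroid: Semi-Stochastic Centroid Method**

Choose a number of stages $T\ge1$ and a sample size $b\ge1$. Set $z_0=0$ and
$$B=\frac{12960\,GR\sqrt n\,\log(eb)}{b},\qquad \Delta_1=\max\Big\{B,\frac{3GR}{\sqrt b}\Big\},\qquad \Delta_{k+1}=\sqrt{B\Delta_k}.$$

For $k=1,\dots,T$:

1. Evaluate $\nabla J(z_{k-1})$.
2. If $k=1$, generate $x_1=0,x_2,\dots,x_b$ by projected gradient steps of length $R/(3G\sqrt b)$, using the estimates $g_t=\nabla J(z_0)+y_t$. Here $y_t$ is a curvature query at $x_t,z_0$.
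3. If $k\ge2$, set $\eta=\frac1{18}\sqrt{B/\Delta_{k-1}}$. For $t=1,\dots,b$, compute $x_t$ from (2.2)–(2.3), make a curvature query at $x_t,z_{k-1}$, and form $g_t$ by (2.1).
4. Choose $z_k$ uniformly at random from $x_1,\dots,x_b$.

Return $z_T$.

The method uses $T$ exact gradients and $Tb$ curvature queries. Since $\Delta_k\ge B$, we always have $\eta\le1/18$.

Computing $x_t$ requires no access to the data. When $W$ is a ball or a box, for example, log-concave sampling [14] achieves (2.3) for all $t$ in a stage, with probability $1-1/b$, in time polynomial in $n$ and $b$. As $|h_t|\le14GR$, this failure probability affects only the constants below.

### 2.1 Convergence Properties

**Theorem 2.1** *Algorithm S-Centroid satisfies*
$$\mathbb E J(z_T)-J^*\le\Delta_T=B\,(\Delta_1/B)^{2^{1-T}}.$$
*If $T\ge\log_2\log_2(4b)$, the right hand side is at most $2B$.*

Progress is measured by
$$\Gamma(x)=\nabla J(x)^T(x-w^*)\ \ge\ J(x)-J^*\ \ge\ 0.$$
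The following lemma takes the place of the usual variance bound.

**Lemma 2.2** *Fix $x,z\in W$. Let $g$ be given by (2.1), with $y$ a curvature query at $x,z$, and let $r=g^T(x-w^*)$. Then*
$$\mathbb E\big[r-\eta|r|\big]\ \ge\ (1-\eta)\,\Gamma(x)-6\eta\,\Gamma(z).$$

**Proof.** We omit the argument $\xi$. Put
$$q=y^T(x-w^*),\qquad d=\ell(w^*)-\ell(z)-\nabla\ell(z)^T(w^*-z)\ge0.$$
Using convexity at $x$ and then at $z$,
$$\nabla\ell(x)^T(x-w^*)\ \ge\ \ell(x)-\ell(w^*)\ \ge\ \ell(z)+\nabla\ell(z)^T(x-z)-\ell(w^*).$$
Subtracting $\nabla\ell(z)^T(x-w^*)$ gives $q\ge-d$, so $|q|\le q+2d$. Also $\mathbb Ed=J^*-J(z)+\Gamma(z)\le\Gamma(z)$. Hence
$$\mathbb E|q|\le\mathbb Eq+2\Gamma(z).$$

Now $r=\Gamma(x)-\mathbb Eq+(1+3\eta)q$. Therefore
$$\mathbb Er=\Gamma(x)+3\eta\,\mathbb Eq,$$
$$\mathbb E|r|\le\Gamma(x)+(2+3\eta)\,\mathbb E|q|\le\Gamma(x)+3\,\mathbb Eq+6\,\Gamma(z).$$
The terms in $\mathbb Eq$ cancel in $\mathbb Er-\eta\,\mathbb E|r|$. $\square$

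Next we bound the same quantity from above. We need two standard facts.

- If a density on a convex set is proportional to $e^{-V}$, where $V(u)-\frac{\alpha}{2}\|u\|^2$ is convex, then its covariance is at most $\alpha^{-1}I$ [4].
- If a real random variable $X$ is log-concave with mean zero and variance $\sigma^2>0$, then its density is at most $1/\sigma$, and $\mathbb P(|X|>\tau\sigma)\le e^{1-\tau}$ for $\tau\ge0$ [14, Section 5]. The density bound implies $\mathbb E|X|\ge\sigma/4$.

**Lemma 2.3** *Let $g_1,\dots,g_b$ be any vectors of norm at most $5G$, and let the $x_t$ satisfy (2.3). Then for every $u\in W$,*
$$\sum_{t=1}^bh_t(u)\le\frac{240\,GR\sqrt n\,\log(eb)}{\eta}.$$

**Proof.** Let $Z_t=\int\exp(\beta\sum_{j<t}h_j)\,d\pi_1$, so that $Z_1=1$ and $Z_{t+1}/Z_t=\int e^{\beta h_t}d\pi_t$. We first show that this ratio is at most one. We may assume $g_t\ne0$.

For $v$ drawn from $\pi_t$, the variable $X=g_t^T(\bar u_t-v)$ is log-concave with mean zero. Its standard deviation satisfies $\sigma\le5GR/\sqrt n$, so $a:=\beta\sigma\le\eta/48$. By (2.3), $|r_t(v)-X|\le\eta\sigma/16$. The map $r\mapsto r-\eta|r|$ is $\frac43$-Lipschitz, and thus
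$$\beta h_t(v)\le Y+\eta a/12,\qquad\text{where } Y=\beta(X-\eta|X|).$$
Taylor's theorem gives
$$e^Y\le1+Y+\tfrac12Y^2e^{\max(Y,0)}\le1+Y+\beta^2X^2e^{\beta|X|}.$$
By the tail bound,
$$\mathbb E\big[X^2e^{\beta|X|}\big]\le\sigma^2\int_0^\infty(2\tau+a\tau^2)\,e^{a\tau}e^{1-\tau}d\tau=\frac{2e\,\sigma^2}{(1-a)^3}\le6\sigma^2.$$
Hence $\mathbb Ee^Y\le1-\eta a/4+6a^2\le1-\eta a/8$, and $Z_{t+1}/Z_t\le e^{\eta a/12-\eta a/8}\le1$.

Now consider the set $U=(1-\frac1b)u+\frac1bW\subset W$. The Gaussian factor in (2.2) lies between $e^{-n/2}$ and $1$ on $W$, so $\pi_1(U)\ge b^{-n}e^{-n/2}$. Points of $U$ are within $2R/b$ of $u$, so on $U$ the sum $\sum_th_t$ is at least $\sum_th_t(u)-\frac{40}3GR$. From $Z_{b+1}\le1$ we conclude that
$$\sum_{t=1}^bh_t(u)\le\frac{n(\log b+\frac12)}{\beta}+\frac{40}{3}GR,$$
which implies the claim. $\square$

**Proof of Theorem 2.1.** In the first stage the $g_t$ are unbiased and have norm at most $3G$. The usual estimate for projected gradient steps gives $\sum_tg_t^T(x_t-w^*)\le3GR\sqrt b$. Hence $\mathbb E\Gamma(z_1)\le\Delta_1$.

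Suppose $k\ge2$ and $\mathbb E\Gamma(z_{k-1})\le\Delta_{k-1}$. Apply Lemma 2.2 at each inner step, conditionally on the past, and Lemma 2.3 with $u=w^*$. This yields
$$(1-\eta)\,\mathbb E\Gamma(z_k)\le6\eta\,\Delta_{k-1}+\frac{240\,GR\sqrt n\log(eb)}{\eta b}.$$
Since $1-\eta\ge2/3$, the choice of $\eta$ gives
$$\mathbb E\Gamma(z_k)\le9\eta\,\Delta_{k-1}+\frac{B}{36\eta}=\sqrt{B\Delta_{k-1}}=\Delta_k.$$
This proves the first assertion. For the second, $\Delta_1/B\le\sqrt b$, so $\Delta_T\le B\,b^{2^{-T}}\le2B$. $\square$

**Proof of Theorem 1.1(a).** Observe that
$$\frac{GR\sqrt n}{N}\le\rho_T\ \text{ for all }T,\qquad \rho_T\le\frac{2GR\sqrt n}{N}\ \text{ for }T\ge\log_2\lambda.\tag{2.4}$$
Run the algorithm with $T'=\min\{T,\lceil\log_2\lambda\rceil\}\le N$ stages and $b=\lfloor N/T'\rfloor\ge N/(2T')$. Then $B\le C\lambda T'GR\sqrt n/N$. Because $n\le N$, we also have $\Delta_1\le C\lambda T'GR/\sqrt N$. Theorem 2.1 bounds the error by $C\lambda T'\rho_{T'}$, and $\rho_{T'}\le2\rho_T$ by (2.4). $\square$

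### 2.2 Finite Sums

Let $J=\frac1m\sum_{i=1}^m\ell(\cdot;i)$. As in [6], we count accessed data points. One *access* returns the value and a subgradient of one term at one point of $W$.

**Corollary 2.4** *Let $\nu=GR/\epsilon\ge4$.*

*(a) Expected error $\epsilon$ is attained with $O\big((m+\sqrt n\,\nu\log\nu)\log\log\nu\big)$ accesses.*

*(b) Suppose also that $J(w)-J^*\ge\frac\mu2\|w-w^*\|^2$ on $W$, with $\mu>0$ known. Then error $\epsilon$ is attained with probability $1-\delta$ using $\tilde O\big(m+G\sqrt{n/(\mu\epsilon)}\big)$ accesses. The hidden factors are polylogarithmic in $G^2/(\mu\epsilon)$ and $1/\delta$.*

**Proof.** (a) If $\nu\le\sqrt n$, stochastic gradient descent needs only $O(\nu^2)=O(\sqrt n\,\nu)$ accesses. Otherwise take $b=\lceil C\sqrt n\,\nu\log\nu\rceil$ and $T=\lceil\log_2\log_2(4b)\rceil$. For $C$ large enough, $2B\le\epsilon$. The cost is $T(m+2b)$.

(b) The growth condition and the Lipschitz bound show that the initial error is at most $\epsilon_0=2G^2/\mu$. Suppose a point has error at most $\epsilon_j=2^{-j}\epsilon_0$. Then $w^*$ lies in the ball of radius $R_j=\sqrt{2\epsilon_j/\mu}$ around it. Apply (a) on the intersection of $W$ with this ball, with target $\epsilon_j/4$. By Markov's inequality the new error is at most $\epsilon_{j+1}$ with probability at least $1/2$.

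There are $j_0=\lceil\log_2(\epsilon_0/\epsilon)\rceil$ rounds. Repeat each one $\lceil\log_2(j_0/\delta)\rceil$ times and keep the point with the least value of $J$. The ratios $GR_j/\epsilon_j$ grow geometrically up to $O(G/\sqrt{\mu\epsilon})$, which gives the stated cost. $\square$

## 3 A Quasi-Newton Variant

Lemma 2.2 does not depend on how the inner iterates are produced. We can therefore replace the centroid by a rank-one matrix update, the online Newton step of [10], at the price of a factor $\sqrt n$.

**Algorithm S-QN: Semi-Stochastic Quasi-Newton Method**

Proceed as in Algorithm S-Centroid, with $B=270\,GR\,n\log(eb)/b$. In Step 3, set $x_1=0$, $M_0=25G^2I$ and $\gamma=\eta/(5GR)$, and compute
$$M_t=M_{t-1}+g_tg_t^T,\qquad x_{t+1}=\arg\min_{x\in W}\Big\{g_t^Tx+\frac\gamma2(x-x_t)^TM_t(x-x_t)\Big\}.$$

An inner step costs $O(n^2)$ operations and one projection in the norm $\|v\|_{M_t}=(v^TM_tv)^{1/2}$.

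**Theorem 3.1** *If $T\ge\log_2\log_2(4b)$, Algorithm S-QN satisfies*
$$\mathbb EJ(z_T)-J^*\le540\,GR\,n\log(eb)/b.$$

**Proof.** The point $x_{t+1}$ is the projection of $x_t-M_t^{-1}g_t/\gamma$ onto $W$. So for $u\in W$,
$$r_t(u)\le\frac\gamma2\big(\|x_t-u\|_{M_t}^2-\|x_{t+1}-u\|_{M_t}^2\big)+\frac{g_t^TM_t^{-1}g_t}{2\gamma}.$$
We have $\|x_t-u\|_{M_t}^2=\|x_t-u\|_{M_{t-1}}^2+r_t(u)^2$ and $g_t^TM_t^{-1}g_t\le\log(\det M_t/\det M_{t-1})$. Summing over $t$,
$$\sum_tr_t(u)\le\frac\gamma2\Big(25G^2R^2+\sum_tr_t(u)^2\Big)+\frac{n\log(1+b)}{2\gamma}.$$
Since $|r_t(u)|\le10GR$, we have $\frac\gamma2r_t(u)^2\le\eta|r_t(u)|$. Hence $\sum_th_t(u)\le5GR\,n\log(eb)/\eta$. The proof of Theorem 2.1 now applies with this bound in place of Lemma 2.3. $\square$

## 4 Lower Bounds

In each construction the problem is drawn at random, so it suffices to consider deterministic methods. All the losses are piecewise linear.

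### 4.1 The Number of Curvature Samples

We place many copies of the function of Nemirovski and Yudin [16] in rarely drawn loss terms. Part (b) covers methods that keep a sample and reuse it, as the conjugate gradient iteration in [6] does.

**Theorem 4.1** *Let $W$ be the ball of radius $R$, and let $N\ge n\ge24T$ with $T\ge1$.*

*(a) We have $\mathcal E(n,N,T)\ge GR\sqrt n/(68N)$.*

*(b) If each of the $N$ samples reveals the entire function $\ell(\cdot;\xi)$, the minimax error is still at least $GR\sqrt n/(408NT)$.*

**Proof.** Let $K=24T$, and take $k=\lfloor n/K\rfloor\ge n/(2K)$ disjoint blocks of $K$ coordinates. Draw independent uniform signs $s_j$, and define
$$f_i(w)=\max_{j\in\text{block }i}s_jw_j.$$
For each $i$, the loss equals $Gf_i$ with probability $p=T/N$. With the remaining probability it is zero; note that $kp\le1$. Taking $w_j=-s_jR/\sqrt{kK}$ on the blocks shows that
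$$J^*\le-V,\qquad V=GpR\sqrt{k/K}.$$

Evaluate $f_i$ at $w$ by the following *scan*. Inspect the signs of the block in order of decreasing $|w_j|$, breaking ties by index. Stop at the first $j$ with $s_jw_j\ge0$, or at the last index if there is none. This index attains the maximum, and we choose $s_je_j$ as the subgradient.

We tell the method which loss was drawn and every sign that was inspected. The uninspected signs remain independent and uniform. Each newly inspected sign ends the scan with probability at least $1/2$, so a scan reveals at most two new signs in conditional expectation.

The expected number of scans of a block is at most $T+2Np=3T$. Call a block *solved* if all its signs have been revealed. By Markov's inequality, this has probability at most $6T/K=1/4$.

Condition on everything the method has seen, and let $\hat w$ be its output. An unsolved block has an unrevealed sign $s_j$, so $\mathbb Ef_i(\hat w)\ge\mathbb E[s_j\hat w_j]=0$. For a solved block, $f_i(\hat w)\ge-\|\hat w^{(i)}\|/\sqrt K$, where $\hat w^{(i)}$ is the part of $\hat w$ in that block. Let $k'$ be the number of solved blocks. The Cauchy–Schwarz and Jensen inequalities give
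$$\mathbb EJ(\hat w)\ge-GpR\,\mathbb E\sqrt{k'/K}\ge-V/2.$$
The expected error is therefore at least $V/2\ge GR\sqrt n/(48\sqrt2\,N)$, which proves (a).

For (b), take $p=1/(6N)$ and regard a block as solved as soon as it is drawn. The probability of being solved is at most $2T/K+Np=1/4$, and the rest is unchanged. $\square$

### 4.2 The Number of Exact Gradients

The exponent $1-2^{-T}$ resembles those that arise in batched bandit problems [18]. To show that it is necessary here, we hide the minimizer in nested intervals. One exact evaluation may resolve only one level, and the differences between the alternatives are too small to detect by sampling.

**Theorem 4.2** *For all $N\ge n\ge1$ and $T\ge1$,*
$$\mathcal E(n,N,T)\ge\tfrac18\,256^{-(T+1)}\rho_T.$$

**Proof.** *A family of functions of one variable.* Let $I_\emptyset=[0,1)$. For a string $v$ of signs with length $|v|\le T$, divide $I_v$ into four equal half-open quarters. Call the second quarter $I_{v-}$ and the third $I_{v+}$. Define two step functions as follows.

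| | left of $I_v$ | first quarter | middle quarters | last quarter | right of $I_v$ |
|---|---|---|---|---|---|
| $\chi_v$ | $-1$ | $-1/2$ | $0$ | $1/2$ | $1$ |
| $\psi_v$ | $0$ | $-1$ | $1$ | $-1$ | $0$ |

Both jump at the same four points $t_{v,1},\dots,t_{v,4}$. The jumps of $\chi_v$ all equal $1/2$, and those of $\psi_v$ are $-1,2,-2,1$.

Let $\theta=n/N$ and
$$A_0=\tfrac12,\qquad A_j=\tfrac12\,16^{-j}\,\theta^{\,1-2^{1-j}}\quad(1\le j\le T+1).$$
Put $a_j=A_j-2A_{j+1}$ for $j<T$, and $a_T=A_T$. Then $A_{j+1}\le A_j/16$ and $a_j\ge\frac78A_j$. Moreover, the sum of $a_{|v'|}$ over $v$ and its extensions $v'$ of length at most $T$ equals $A_{|v|}$.

For signs $s=(s_0,\dots,s_T)$, write $s|j=(s_0,\dots,s_{j-1})$. Let $\phi_s$ be the function with $\phi_s(0)=0$ and right derivative
$$\phi_s'=\sum_{|v|\le T}a_{|v|}\chi_v-s_0A_1-\sum_{j=1}^Ts_jA_{j+1}\psi_{s|j}.\tag{4.1}$$
Let $p_s(v,k)$ be the jump at $t_{v,k}$ contributed by the terms in $\chi_v$ and $\psi_v$. It is at least $a_{|v|}/2-2A_{|v|+1}\ge a_{|v|}/4$, and these jumps sum to $2A_0=1$. Thus $p_s$ is a probability distribution, and
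$$\phi_s(x)=\sum_{v,k}p_s(v,k)\,(x-t_{v,k})_+-(\tfrac12+s_0A_1)\,x.$$
This function is convex and attains its minimum in $[0,1]$. It has two further properties.

(i) *If $1\le j\le T$ and $x\notin I_{s|j}$, then $\phi_s(x)$ and $\phi_s'(x)$ depend only on $s|j$.* Indeed, the terms of (4.1) that involve later signs vanish outside $I_{s|j}$ and have integral zero.

(ii) *Let $\bar x$ be the midpoint of $I_{s|T}$. If $s_T(x-\bar x)\le0$, then $\phi_s(x)-\min\phi_s\ge4^{-(T+1)}A_{T+1}$.* To see this, evaluate (4.1) on the middle quarters of $I_{s|T}$. There $\chi_{s|j}=0$ and $\psi_{s|j}=1$ for all $j\le T$. For $j<T$, the string $(s|j,-s_j)$ and its extensions contribute $s_jA_{j+1}$ to the first sum, and this is cancelled by the term containing $s_j$. So the slope is $-s_TA_{T+1}$ on an interval of half-length $4^{-(T+1)}$ centered at $\bar x$. The claim follows by convexity.

*The problem.* Draw independent uniform sign strings $s^1,\dots,s^n$. Let $\xi=(i,v,k)$, where $i$ is uniform and $(v,k)$ has distribution $p_{s^i}$. Define
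$$\ell(w;\xi)=\frac G2\Big[\Big(w_i-\frac{R\,t_{v,k}}{\sqrt n}\Big)_+-\frac1n\sum_{l=1}^n(\tfrac12+s_0^lA_1)\,w_l\Big],$$
using right derivatives as subgradients. Their norm is at most $G$, and
$$J(w)=\frac{GR}{2n^{3/2}}\sum_{i=1}^n\phi_{s^i}(\sqrt n\,w_i/R).\tag{4.2}$$
An unconstrained minimizer lies in $[0,R/\sqrt n]^n\subset W$, so the error is the sum of the errors in the coordinates. The answer to a curvature query is determined by $\xi$. We may therefore give the method $\xi_1,\dots,\xi_N$ at the start.

*One coordinate.* Fix $i$ and all the strings other than $s=s^i$. Let $F$ be the event that the scaled $i$th coordinate of the output satisfies the hypothesis of (ii). Let $P$ be the joint law of $s$ and the samples. Let $Q$ be the law obtained by replacing $p_s(v,k)$ with $a_{|v|}/2$ in coordinate $i$, while exact evaluations are still answered by (4.2).

Under $Q$ the samples are independent of $s$. Fix them, and let $x_j$ be the scaled $i$th coordinate of the $j$th exact evaluation. For $j=1,\dots,T$ in turn, choose $s_{j-1}$ so that $x_j\notin I_{s|j}$. By (i), this determines the answer and hence the next point. After $T$ steps the output is determined, and some choice of $s_T$ makes $F$ occur. Therefore $Q(F)\ge2^{-(T+1)}$.

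For every $s$, the chi-square divergence of one sample under $Q$ from one sample under $P$ is at most
$$\frac1n\sum_{j=1}^T\frac{10A_{j+1}^2}{a_j/4}\le\frac{46}n\sum_{j=1}^T\frac{A_{j+1}^2}{A_j}=\frac{23}{N}\sum_{j=1}^T16^{-j-2}\le\frac1{100N}.$$
Thus $\mathbb E_P[(dQ/dP)^2]\le(1+\frac1{100N})^N\le2$. By the Cauchy–Schwarz inequality,
$$P(F)\ge\tfrac12Q(F)^2\ge\tfrac12\,4^{-(T+1)}.$$
By (ii), the expected error in $\phi_{s^i}$ is at least
$$\tfrac12\,16^{-(T+1)}A_{T+1}=\tfrac14\,256^{-(T+1)}\theta^{1-2^{-T}}.$$
Summing over $i$ in (4.2) completes the proof. $\square$

**Proof of Theorem 1.1(b) and (c).** If $T<\log_2\lambda$, then $256^{-T}>\lambda^{-8}$, and (b) follows from Theorem 4.2. Otherwise, (b) and (c) follow from Theorem 4.1(a), part (a) and (2.4). $\square$

### 4.3 Methods That Choose Their Data Points

For a finite sum, a method may select the terms it accesses, and the preceding bounds do not apply. We show that the accuracy $GR\sqrt n/m$ is nevertheless the limit, up to logarithms, for a nearly linear number of accesses. The construction uses chains in the manner of [23]. They are kept short so that many of them fit in dimension $n$.

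**Theorem 4.3** *Let $K\ge1$ be an integer, let $m\ge2$ and $CK^3\log m\le n\le m$, and let $W=[-R/\sqrt n,R/\sqrt n]^n$. For every randomized method that makes at most $Km$ accesses, there is an average of $m$ convex $G$-Lipschitz losses on which its expected error is at least*
$$\frac{c\,GR\sqrt n}{mK^2\sqrt{\log m}}.$$

**Proof.** Set
$$H=128K,\qquad \tau=\frac1{4H},\qquad D=\lceil128H^2\log(64Kmn)\rceil,\qquad k=\Big\lfloor\frac n{HD}\Big\rfloor.$$
For $C$ large enough, $HD\le n$, so $k\ge n/(2HD)$. For $i\le k$ and $j\le H$, take disjoint blocks $w^{ij}$ of $D$ coordinates and independent uniform vectors $s^{ij}\in\{\pm1\}^D$. Define
$$c_{ij}(w)=\frac{\sqrt n}{RD}(s^{ij})^Tw^{ij},\qquad c_{i0}=1.$$
*Link $j$ of chain $i$* is the $G$-Lipschitz function
$$GR\sqrt{\frac D{2n}}\ \big(c_{i,j-1}-c_{ij}-\tau\big)_+.$$

Give each chain its own group of $M=\lfloor m/k\rfloor\ge2H$ indices, and place its links at distinct uniformly random indices of the group. All other terms are zero. At the point with $w^{ij}=Rs^{ij}/\sqrt n$ every link vanishes, so $J^*=0$.

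Consider first a modified oracle. If link $j$ is accessed when $j=1$, or when link $j-1$ of its chain is already revealed, the oracle reveals link $j$ together with $s^{ij}$ and answers correctly. Every other access returns zero.

Under this oracle an unrevealed $s^{ij}$ is independent of the past. Call the run *bad* if $|c_{ij}|\ge\tau/2$ for some unrevealed link, at an accessed point or at the output. By Hoeffding's inequality this has probability at most
$$2(Km+1)\,kH\,e^{-D\tau^2/8}\le1/16.$$
If the run is not bad, all the zero answers are correct, so it coincides with the run under the true oracle.

We next count the chains that become fully revealed under the modified oracle. At the moment link $j-1$ is revealed (or at the start, if $j=1$), the index of link $j$ is uniform among at least $M/2$ possibilities. Call link $j$ *quick* if it is found within the next $M/4$ accesses to its group. This has conditional probability at most $1/2$. Hence a chain has $3H/4$ or more quick links with probability at most $e^{-H/8}\le1/4$.

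Any other fully revealed chain consumes more than $HM/16$ accesses. Since $Km\le2KkM$, there are at most $k/4$ of those. So the expected number of chains that are not fully revealed is at least $k/2$.

If the run is not bad, each such chain has $c_{iH}<\tau/2$ at the output, and therefore
$$\sum_{j=1}^H(c_{i,j-1}-c_{ij}-\tau)_+\ge1-\tau/2-H\tau\ge\tfrac12.$$
The expected error is thus at least
$$\frac{GR}{m}\sqrt{\frac D{2n}}\cdot\frac12\Big(\frac k2-\frac k{16}\Big)\ \ge\ \frac{c\,GR\sqrt n}{mH\sqrt D}.$$
Since $D\le CK^2\log m$, the theorem follows. $\square$

For $K$ polylogarithmic in $m$, this matches Corollary 2.4(a) up to logarithmic factors.

## 5 Conclusions

The premise of [6] is that curvature can be estimated from far less data than the gradient. For convex Lipschitz losses, we have shown that this holds without any assumption on conditioning. To reach an accuracy $\epsilon\le GR/\sqrt n$, about $\sqrt n\,GR/\epsilon$ curvature samples suffice, together with $O(\log\log(GR/\epsilon))$ exact gradients. Up to logarithms, that many samples are necessary unless the number of exact gradients is comparable to the dimension.

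These results count oracle calls, and the constants have not been optimized. Neither algorithm has the $O(n)$ storage of the methods in [6], and we do not know whether the rates are attainable with limited memory. Two further questions concern many passes over the data. When samples may be reused, Theorem 4.1(b) leaves a gap of a factor $T$. For finite sums and $K$ passes, our upper bound decreases like $1/K$, while the lower bound of Theorem 4.3 decreases like $1/K^2$.

## References

[1] A. Agafonov, D. Kamzolov, A. Gasnikov, A. Kavis, K. Antonakopoulos, V. Cevher, and M. Takáč. Advancing the lower bounds: an accelerated, stochastic, second-order method with optimal adaptation to inexactness. arXiv:2309.01570, 2023.

[2] Z. Allen-Zhu. Katyusha: the first direct acceleration of stochastic gradient methods. *Journal of Machine Learning Research*, 18, 2018.

[3] R. Bollapragada, R. H. Byrd, and J. Nocedal. Exact and inexact subsampled Newton methods for optimization. *IMA Journal of Numerical Analysis*, 39, 2019.

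[4] H. J. Brascamp and E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *Journal of Functional Analysis*, 22, 1976.

[5] S. Bubeck, B. Klartag, Y. T. Lee, Y. Li, and M. Sellke. Chasing nested convex bodies nearly optimally. In *Symposium on Discrete Algorithms*, 2020.

[6] R. H. Byrd, G. M. Chin, W. Neveitt, and J. Nocedal. On the use of stochastic Hessian information in unconstrained optimization. Manuscript, June 2010.

[7] J. C. Duchi, P. L. Bartlett, and M. J. Wainwright. Randomized smoothing for stochastic optimization. *SIAM Journal on Optimization*, 22, 2012.

[8] M. A. Erdogdu and A. Montanari. Convergence rates of sub-sampled Newton methods. arXiv:1508.02810, 2015.

[9] A. Gupta, G. Guruganesh, H. Lin, V. Mirrokni, R. Paes Leme, and D. P. Woodruff. Optimal and efficient online inverse optimization. arXiv:2610.08735, 2026.

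[10] E. Hazan, A. Agarwal, and S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 69, 2007.

[11] Y. Jin, I. Karmarkar, A. Sidford, and J. Wang. Reusing samples in variance reduction. arXiv:2509.02526, 2025.

[12] R. Johnson and T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. In *Advances in Neural Information Processing Systems*, 2013.

[13] W. M. Koolen, P. Grünwald, and T. van Erven. Combining adversarial guarantees and stochastic fast rates in online learning. In *Advances in Neural Information Processing Systems*, 2016.

[14] L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures and Algorithms*, 30, 2007.

[15] M. Mahdavi and R. Jin. MixedGrad: an $O(1/T)$ convergence rate algorithm for stochastic smooth optimization. arXiv:1307.7192, 2013.

[16] A. S. Nemirovski and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

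[17] R. Paes Leme, C. Podimata, and J. Schneider. Corruption-robust contextual search through density updates. In *Conference on Learning Theory*, 2022.

[18] V. Perchet, P. Rigollet, S. Chassang, and E. Snowberg. Batched bandit problems. *Annals of Statistics*, 44, 2016.

[19] S. Sakaue. Tight regret bound for online inverse linear optimization via multiscale matrix weights. arXiv:2609.26978, 2026.

[20] S. Sakaue. Minimax-optimal small-loss regret in online convex optimization and applications to contextual search and online inverse optimization. arXiv:2611.27572, 2026.

[21] S. Sakaue, T. Tsuchiya, H. Bao, and T. Oki. Online inverse linear optimization: efficient logarithmic-regret algorithm, robustness to suboptimality, and lower bound. arXiv:2501.14349, 2025.

[22] C. Song, S. J. Wright, and J. Diakonikolas. Variance reduction via primal-dual accelerated dual averaging for nonsmooth convex finite-sums. arXiv:2102.13643, 2021.

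[23] B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. In *Advances in Neural Information Processing Systems*, 2016.
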